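# Topic Model Estimation from a Contaminated Corpus: The Minimax Rate and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplex approach to topic models recovers the topic matrix from the leading singular vectors of the corpus, but a small fraction of foreign documents can capture those vectors. We determine how well topics can be estimated when a fraction $\varepsilon$ of the documents is arbitrary. Suppose there are $n$ documents of length $N$ over $p$ words, and the anchor words of each topic have total probability at least $\theta$. The minimax $\ell_1$ rate is
$$\sqrt{p/(nN)}+\varepsilon/\sqrt{N\theta}+\varepsilon/(N\theta),$$
up to a logarithmic factor in the first term only. Topics can therefore be estimated consistently under a constant fraction of arbitrary documents, provided $N\theta\to\infty$. We also give a polynomial-time estimator. Its error has one more term, and a lower bound for low-degree polynomials matches that term, up to logarithms, over a wide range of parameters. The resulting gap disappears when anchor words are very few or very many.

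## 1. Introduction

Topic models are routinely fitted to collections that contain spam, boilerplate and off-topic text. In the probabilistic Latent Semantic Indexing (pLSI) model, document $i$ consists of $N$ independent words drawn from
$$d_i^0=Aw_i,\qquad A=[A_1,\dots,A_K]\in\mathbb R^{p\times K},\quad W=[w_1,\dots,w_n]\in\mathbb R^{K\times n}.$$
The topics $A_k$ and the non-random weights $w_i$ are probability vectors. The corpus matrix $D=[d_1,\dots,d_n]$ holds the observed word frequencies. Word $j$ is an *anchor word* of topic $k$ if $A_k(j)$ is the only nonzero entry in row $j$ of $A$.

Ke [14] showed that the entrywise ratios of the leading singular vectors of $AW$ lie in a simplex whose vertices are the anchor words, and used this simplex to estimate $A$. The optimal rate is now known to be $\sqrt{p/(nN)}$ up to logarithms [4, 15], also for short documents [16].

These results assume that every document follows the model, and the SVD depends heavily on this. When word frequencies are comparable, $n^{-1}AWW^TA^T$ has norm $O(1/p)$. A fraction $\varepsilon$ of documents that repeat word $j$ adds $\varepsilon e_je_j^T$, which dominates once $\varepsilon\gg1/p$.

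We assume only that the documents $X_i\in[p]^N$ are independent and that
$$\frac1n\sum_{i=1}^n \mathrm{TV}\big(\mathrm{law}(X_i),\,(d_i^0)^{\otimes N}\big)\le\varepsilon .\tag{1}$$
This covers Huber's model, in which each document is replaced with probability $\varepsilon$. It also covers any fixed set of $\varepsilon n$ arbitrary documents. If only counts are recorded, we put the words of each document in random order.

For $K=1$ this is the problem of learning from untrusted batches. Qiao and Valiant [20] found that contamination costs $\varepsilon/\sqrt N$, and efficient algorithms followed [7, 12]. We know of no corresponding minimax result for $K\ge2$, where two new difficulties arise. First, honest documents differ from one another by a constant amount, so they do not concentrate around a common mean. Second, the vertices are determined by a few words, which the adversary can target.

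Our main findings are as follows.

- Contamination costs exactly $\varepsilon/\sqrt{N\theta}+\varepsilon/(N\theta)$, up to constants. The governing quantity $N\theta$ is the guaranteed expected number of anchor words in a pure document. The upper bound uses a bounded statistic whose mean is exactly zero for every honest document, whatever its weights.
- A polynomial-time method attains this rate, up to logarithms, when $p\theta=O(1)$ or $\theta\asymp1$.
- Between these extremes a further term appears:
$$\rho_c=\Big(\frac{\varepsilon}{N\theta}\cdot\frac{\min\{p\theta,\sqrt p\}}{\sqrt n}\Big)^{1/2}.$$
It arises because the adversary can hide the anchor words among words that are nearly anchors. It can exceed the minimax rate by a power of $p$.

Several ingredients come from earlier work.

- The ratio simplex is from [14], and word co-occurrences are used as in [1]. Averaging over groups of points before hunting for vertices appears in [3, 13, 14].
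- Filtering is from [8]. It was applied to batches in [12], to sparse means in [2] and to moment equations in [21]. We control it by a contraction argument as in [9].
- Our computational gap is a relative of the one for robust sparse mean estimation [5, 10].

Section 2 describes the geometry in the idealized case, and Section 3 gives the methods. Section 4 states the theorems. Section 5 contains discussion, and Section 6 contains all remaining proofs.

## 2. The simplex structure (idealized case)

Write $|\cdot|$ for the Euclidean norm of a vector. Let $h_j=\sum_kA_k(j)$, $H=\mathrm{diag}(h)$, and $h(S)=\sum_{j\in S}h_j$, with the same notation for other vectors.

Take any $F\in\mathbb R^{p\times K}$, with rows $F_j$, such that $F^TA$ is invertible. Let $u_1,\dots,u_K$ be the rows of $(F^TA)^{-1}$, and put
$$B=A(F^TA)^{-1},\qquad \beta_S=B^T1_S=\sum_kA_k(S)\,u_k\quad(S\subset[p]).$$
The following lemma is immediate from these formulas.

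**Lemma 1.** *Suppose $\langle u_k,t\rangle>0$ for all $k$. Let $V^*$ have rows $v_k^*=u_k/\langle u_k,t\rangle$. For nonempty $S$, the ratio $\beta_S/\langle\beta_S,t\rangle$ lies in the simplex with vertices $v_1^*,\dots,v_K^*$. It equals $v_k^*$ when $S$ consists of anchor words of topic $k$. Moreover, $B(V^*)^{-1}=A\,\mathrm{diag}(\langle u_k,t\rangle)$.*

Ke's simplex is the case where $F$ holds the singular vectors, $t=e_1$, and $S$ is a single word. The freedom in $F$ means that a rough choice suffices, and only $B$ must be estimated accurately.

With $t_i=F^Td_i^0$ we have $d_i^0=Bt_i$, so
$$\langle d_i^0,\,1_S-Fb\rangle=\langle t_i,\,\beta_S-b\rangle\qquad(b\in\mathbb R^K).\tag{2}$$
At $b=\beta_S$ this vanishes for every document, whatever $w_i$ is.

Summing $1_S-Fb$ over the words of a document therefore gives an unbiased estimating function. However, one document can influence it too much. Clipping the sum would introduce a bias that depends on the unknown $w_i$. The next lemma bounds the influence without creating any bias.

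**Lemma 2 (Key observation).** *Let $x_1,\dots,x_m$ be independent draws from $d$, and let $f:[p]\to[-\frac12,\frac12]$. Put*
$$\psi=\mathbb E\,\sin\Big(\sum_{a=1}^m\arcsin f(x_a)\Big).$$
*Then $|\psi|\le m|\langle d,f\rangle|$. If $m|\langle d,f\rangle|\le\frac12$, then $\psi$ has the sign of $\langle d,f\rangle$ and*
$$|\psi|\ge \tfrac12\, m|\langle d,f\rangle|\,e^{-m\langle d,f^2\rangle}.$$

## 3. Two robust methods

The inputs are the corpus, $K$, $\varepsilon$, $\theta$ and the constant $\kappa$ in (4) below. The constants $C_*,c_*,C_1,C_2$ are fixed in the proofs. Put
$$\ell=\log(npN),\qquad L=\log(e/\varepsilon),\qquad \sigma=\sqrt{p\ell/(nN)},\qquad s=\min\{p,\lfloor p\theta/\kappa\rfloor+1\},$$
$$\zeta=\min\Big\{\sqrt{\tfrac{p\ell}{n}}+\tfrac{p\ell^2}{n},\ \ s\Big(\sqrt{\tfrac{\ell}{n}}+\tfrac{p\ell^3}{nN}\Big)\Big\},\qquad
\Lambda=\frac{\varepsilon L^2+\zeta}{N}+\frac{\varepsilon L^2}{N^2\theta},\qquad \rho=\sqrt{\frac{\varepsilon\Lambda}{\theta}} .$$
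At $\varepsilon=0$, products of $\varepsilon$ with powers of $L$ are read as $0$. The co-occurrence matrix of document $i$ is
$$G_i=\frac1{N(N-1)}\sum_{a\ne b}e_{x_{ia}}e_{x_{ib}}^T=\frac{Nd_id_i^T-\mathrm{diag}(d_i)}{N-1}.$$

Split the documents at random into two halves, dropping one if $n$ is odd. In the methods and their analysis, $n$ denotes the size of a half and $\varepsilon$ is replaced by $300\varepsilon$. This affects only constants.

**Step 1 (a rough SVD, on the first half).** Let $\mathcal E=\{M\succeq0: M_{jj}\le1\ \forall j\}$ and $\|G\|_{\mathcal E}=\max_{M\in\mathcal E}|\langle M,G\rangle|$.

1. Let $G'$ be a positive semidefinite matrix nearest to $n^{-1}\sum_iG_i$ in this norm.
2. Maximize the concave function $T(M)=\sum_{l\ge K}\lambda_l(G'^{1/2}MG'^{1/2})$ over $\mathcal E$, where $\lambda_l$ is the $l$-th largest eigenvalue.
3. Set $F=M^{1/2}U$, where $U$ holds the $K$ leading eigenvectors of $M^{1/2}G'M^{1/2}$.

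**Step 2 (on the second half).** Compute a matrix $\hat B$ and vectors $\hat\beta_S$ for $S$ in a family $\mathcal S$, by one of the two algorithms below.

**Step 3 (vertices).** Let $\bar t=n^{-1}\sum_iF^Td_i$, averaged over the second half.

1. Keep the sets $S\in\mathcal S$ with $|\hat\beta_S|\ge c_*\theta/4$.
2. Apply the successive projection algorithm [11] to the ratios $\hat\beta_S/\langle\hat\beta_S,\bar t\rangle$. Let its $K$ outputs be the rows of $\hat V$.
3. Set the negative entries of $\hat B\hat V^{-1}$ to zero and normalize the columns to obtain $\hat A$.

**The sine algorithm.** Let $N_1=\lceil N/2\rceil$. Let $\hat t_i$ be the average of $F_x$ over the last $N-N_1$ words $x$ of document $i$. Define
$$\Psi_S(b,\lambda)=\frac1n\sum_i\hat t_i\,\sin\Big(\sum_{a=1}^{N_1}\arcsin\big[\lambda\,(1_S-Fb)(x_{ia})\big]\Big).$$
Here $b$ ranges over a minimal $\sigma\theta$-net of the ball $\{|b|\le C_*\}$. The scale $\lambda$ ranges over $2^{-l}\lambda(b)$ for $0\le l\le\lceil\log_22N\rceil$, where
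$$\lambda(b)=\frac{\min\{1,[N(\theta+|b|)]^{-1/2}\}}{2(1+C_*)} .$$
For each nonempty $S$, let $\hat\beta_S$ be any $b$ such that, for all these $\lambda$,
$$|\Psi_S(b,\lambda)|\le C_1\{\varepsilon+N\lambda\sigma(\theta+|b|)\}.\tag{3}$$
Let $\hat B$ minimize $\max_S|\hat B^T1_S-\hat\beta_S|$. The family $\mathcal S$ consists of all nonempty sets, so this algorithm takes exponential time.

**The filter algorithm.** Let
$$\mathcal M=\Big\{M\in\mathcal E:\sum_l|M_{jl}|\le sM_{jj}\ \forall j\Big\},$$
and write $d(M)=\sum_jd(j)M_{jj}$ for a vector $d$. Start with weights $\omega_i=1$ and repeat the following at most $n$ times.

- (a) Compute $G=n^{-1}\sum_i\omega_iG_i$, $g=n^{-1}\sum_i\omega_id_i$, $\hat B=GF(F^TGF)^{-1}$ and $\hat P=I-\hat BF^T$.
- (b) Look for $M\in\mathcal M$ with $\langle M,\hat PG\hat P^T\rangle>C_1\Lambda(\theta+g(M))$. If there is none, stop.
- (c) Score the documents by $\hat\tau_i=\langle M,\hat PG_i\hat P^T\rangle$. Choose $\nu_i\in[0,\omega_i]$ greedily, in decreasing order of score, until $\sum_i\nu_i=\varepsilon n$. Subtract $\nu_i\hat\tau_i^+/\max_{l:\omega_l>0}\hat\tau_l$ from each $\omega_i$.

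For each nonzero row $\hat B_j$, let $S_j$ be the set of words whose rows are nonzero and make an angle of at most $C_2(\sigma+\rho)$ with $\hat B_j$. Output $\hat B$, $\mathcal S=\{S_j\}$ and $\hat\beta_S=\hat B^T1_S$.

Step 1 and part (b) are convex programs, and inverse-polynomial accuracy suffices for them. The filter method therefore runs in polynomial time, with an exponent that does not depend on $K$. If any step is undefined, the output is arbitrary.

## 4. Asymptotic analysis

Fix $K\ge2$ and $\kappa\in(0,1)$. All constants depend only on $(K,\kappa)$. We assume
$$\min_jh_j\ge\kappa/p,\qquad \lambda_{\min}(A^TH^{-1}A)\ge\kappa,\qquad\lambda_{\min}(n^{-1}WW^T)\ge\kappa,\tag{4}$$
and that
$$\text{the anchor words of each topic $k$ have $A_k$-probability at least }\theta .\tag{5}$$
Conditions of the form (4) are standard [15, 16]. They put no upper bound on word frequencies, and they require neither pure documents nor clustering of the non-anchor words. A single anchor word per topic gives (5) with $\theta=\kappa/p$, so we take $\theta\ge\kappa/p$.

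For a large constant $C_0$, we also assume
$$N\ge2,\qquad n\ge C_0\ell^3,\qquad nN\ge C_0\,p\ell^3,\qquad\varepsilon\le1/C_0 .\tag{6}$$
The loss is $\mathcal L(\hat A,A)=\sum_k\|\hat A_k-A_k\|_1$, minimized over relabelings of the topics. Put
$$\rho_0=\frac{\varepsilon}{\sqrt{N\theta}}+\frac{\varepsilon}{N\theta}.$$

**Theorem 1 (Minimax rate).** *Assume (6).*

*(i) Under (1), (4) and (5), the sine method satisfies $\mathcal L(\hat A,A)\le C(\sigma+\rho_0)$ with probability at least $0.9$.*

*(ii) Suppose $\kappa$ is small enough and $p$ is large enough, depending on $K$, and let $\theta\le\kappa$. For every estimator there is a model satisfying (4) and (5), with Huber contamination of level $\varepsilon$, under which*
$$\mathcal L(\hat A,A)\ge c\min\big\{1,\ \sqrt{p/(nN)}+\rho_0\big\}$$
*with probability at least $1/2$.*

When $N\theta\le1$, every estimator breaks down at $\varepsilon\asymp N\theta$. When $N\theta\ge1$, order $\sqrt{np\theta}$ arbitrary documents can be tolerated with no loss in rate. At $\varepsilon=0$, part (i) gives the rate of [16] for well-separated topics.

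**Theorem 2 (Polynomial time).** *Under (1) and (4)–(6), with probability at least $0.9$ the filter method satisfies*
$$\mathcal L(\hat A,A)\le C\Big(\sigma+L\rho_0+\sqrt{\varepsilon\zeta/(N\theta)}\Big).$$

**Remark.** Since $s\asymp p\theta$, the last term can be bounded as follows.

- It is at most $C\sqrt\ell\,(\sigma+\rho_0)$ if $p\theta=O(1)$ or $\theta\asymp1$.
- It is at most $\rho_0$ once $n$ is so large that $\zeta\le\varepsilon$.
- It is at most $C\ell^{3/2}\rho_c$ if $p\theta\ge\sqrt p$ and $n\ge p$, or if $p\theta\le\sqrt p$ and $nN^2\ge p^2$.

The next theorem matches the third bound up to logarithms.

**Theorem 3 (Low-degree barrier).** *In the setting of Theorem 1(ii), suppose $\sqrt{p/(nN)}\le\rho_c\le1$, and let $q\ge1$ be an integer. There are an uncontaminated model $\mathbb P_0$ and a mixture $\mathbb P_1$ of Huber-contaminated models, all satisfying (4) and (5), with the following properties.*

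*(i) Every topic matrix in the mixture is at $\mathcal L$-distance at least $c\rho_c/q$ from that of $\mathbb P_0$.*

*(ii) Every polynomial $f$ of degree at most $q$ in the entries of $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le(10q)^{-1}\sqrt{\mathrm{Var}_0f}.$$

An estimator with error below $c\rho_c/(2q)$ would distinguish $\mathbb P_0$ from $\mathbb P_1$. The failure of polynomials of polylogarithmic degree is the usual evidence that no efficient test exists [17]. It is not a proof of hardness for all algorithms.

For example, take $\theta=\varepsilon=p^{-1/2}$, $N=p$ and $n=p^{3/2}$. Up to logarithms, the minimax rate is $p^{-3/4}$, while Theorems 2 and 3 both give $p^{-5/8}$.

## 5. Discussions

Anchor words are usually introduced for identifiability. They also provide robustness, because they make $A$ a function of its column span. An inserted document whose word distribution lies in that span is just another valid document. One that lies far from the span can be recognized from its own $N$ words. Theorem 1 measures the damage that is possible between these two cases.

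Several questions remain. We fix $K$ and take $\varepsilon$ and $\theta$ as known. Sample splitting uses the independence in (1), so we do not cover an adversary who reads the whole corpus before acting. Outside the ranges listed in the Remark, Theorems 2 and 3 need not match.

## 6. Proofs

### 6.1 Proof of Lemma 2

By independence, $\psi=\mathrm{Im}\,z^m$, where
$$z=\langle d,\sqrt{1-f^2}\rangle+\mathrm i\langle d,f\rangle=|z|e^{\mathrm i\phi}.$$
Since $|z|\le1$ and $|\sin m\phi|\le m|\sin\phi|$, the upper bound follows.

For the lower bound, $\mathrm{Re}\,z\ge\sqrt3/2$ gives $|\langle d,f\rangle|\le|\phi|\le2|\langle d,f\rangle|/\sqrt3$. Thus $|m\phi|<1$, so $\sin m\phi$ has the sign of $\phi$ and $|\sin m\phi|\ge m|\phi|/2$. Finally, $\sqrt{1-f^2}\ge e^{-f^2}$, and Jensen's inequality gives $|z|\ge e^{-\langle d,f^2\rangle}$. ∎

### 6.2 Preliminaries

Couple each $X_i$ optimally with a clean document $X_i^*\sim(d_i^0)^{\otimes N}$, independently over $i$. A star on a document quantity means that it is computed from $X_i^*$. By the Markov and Chebyshev inequalities, with probability at least $0.98$ both halves satisfy:

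- the set $\mathcal O=\{i:X_i\ne X_i^*\}$ has at most $\varepsilon n$ elements;
- $\lambda_{\min}(n^{-1}\sum_iw_iw_i^T)\ge\kappa/2$, and hence $\bar w=n^{-1}\sum_iw_i$ has entries at least $\kappa/2$.

Concentration bounds below concern only the clean documents, given the split. We intersect the resulting events with the two above. Since $\mathcal L\le2K$, we may assume that the rate to be proved is below a small constant.

We use two inequalities.

**(B)** (Bernstein's inequality in Hilbert space [19].) Take $N$ independent centered vectors with norm at most $b$ and second moment at most $v$. With probability at least $1-2e^{-t}$, their mean has norm at most $C(\sqrt{vt/N}+bt/N)$.

**(T)** ([22].) For independent centered symmetric matrices of dimension $m\ge2$,
$$\mathbb E\Big\|\sum_iY_i\Big\|\le C\Big(\log m\,\Big\|\sum_i\mathbb EY_i^2\Big\|\Big)^{1/2}+C\log m\,\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$
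Applied to diagonal matrices, (T) bounds a maximum of scalar sums.

**Lemma 3 (Noise).** *Let $\xi_{ia}\in\mathbb R^p$ be independent, centered, and identically distributed in $a$. Suppose $|\xi_{ia}|\le C\sqrt p$ and $\mathbb E\xi_{ia}\xi_{ia}^T\preceq CI$. Put*
$$Y_i=\frac{1}{N(N-1)}\sum_{a\ne b}\xi_{ia}\xi_{ib}^T,\qquad \bar Y=\frac1n\sum_i\pm Y_i,$$
*with any fixed signs. Then*
$$\mathbb E\|\bar Y\|\le\frac CN\Big(\sqrt{\tfrac{p\ell}n}+\tfrac{p\ell^2}n\Big),\qquad
\mathbb E\max_{j,l}|\bar Y_{jl}|\le\frac CN\Big(\sqrt{\tfrac\ell n}+\tfrac{p\ell^3}{nN}\Big).$$

*Proof.* Let $\Sigma$ be the covariance of $\xi_{ia}$. Only matching pairs $\{a,b\}$ contribute to second moments. Hence
$$\mathbb EY_i^2=\frac{\mathrm{tr}(\Sigma)\Sigma+\Sigma^2}{N(N-1)}\preceq \frac{Cp}{N^2}I,\qquad \mathbb EY_i(j,l)^2\le \frac C{N^2}.$$
Let $\bar\xi_i$ be the mean over $a$. By (B), for $t\ge1$ each of the following bounds fails with probability at most $2e^{-t}$:
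$$|\bar\xi_i|^2\le \frac{Cpt}N,\qquad|\bar\xi_i(j)|\le C\Big(\sqrt{\frac tN}+\frac{\sqrt p\,t}N\Big),\qquad\frac1N\sum_a\xi_{ia}(j)^2\le C\Big(1+\frac{pt}N\Big).\tag{7}$$
Also $(N-1)Y_i=N\bar\xi_i\bar\xi_i^T-N^{-1}\sum_a\xi_{ia}\xi_{ia}^T$. A union bound shows that the root mean square of $\max_i\|Y_i\|$ is at most $Cp\ell/N$. Likewise, that of $\max_{i,j,l}|Y_i(j,l)|$ is at most $C(\ell/N+p\ell^2/N^2)$. Now apply (T) and (6). ∎

### 6.3 Steps 1 and 3

**Lemma 4.** *The rows of $F$ have norm at most $1$. With probability at least $0.99$, the smallest singular value of $F^TA$ is at least $c$.*

*Proof.* The first claim follows from $M_{jj}\le1$.

Let $G^0=n^{-1}\sum_id_i^0d_i^{0T}$, $\xi_{ia}=H^{-1/2}(e_{x^*_{ia}}-d_i^0)$ and $z_i=H^{-1/2}d_i^0$. Then $|z_i|\le1$ and
$$H^{-1/2}(G_i^*-d_i^0d_i^{0T})H^{-1/2}=Y_i+\bar\xi_iz_i^T+z_i\bar\xi_i^T .$$
The average of the last two terms has mean square Frobenius norm at most $Cp/(nN)$. Lemma 3 controls the first term. Moreover, $\|G\|_{\mathcal E}\le K\|H^{-1/2}GH^{-1/2}\|$ for symmetric $G$, and $\|G_i\|_{\mathcal E}\le1$ for every document. So for any fixed $\eta>0$ and large $C_0$, with probability $0.99$,
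$$\Big\|n^{-1}\sum_iG_i-G^0\Big\|_{\mathcal E}\le\eta,\qquad\text{and hence}\qquad\|G'-G^0\|_{\mathcal E}\le2\eta .$$

If $M\in\mathcal E$ and $\Pi$ is an orthogonal projection, then $M^{1/2}\Pi M^{1/2}\in\mathcal E$. Thus $M^{1/2}(G'-G^0)M^{1/2}$ has nuclear norm at most $4\eta$. As $G^0$ has rank $K$,
$$|T(M)-\lambda_K(M^{1/2}G^0M^{1/2})|\le4\eta .$$
At $M=H^{-1}AA^TH^{-1}\in\mathcal E$, this eigenvalue is at least $\kappa^3/2$. At the maximizer of $T$ it is therefore at least $\kappa^3/2-8\eta$. It follows that $\lambda_{\min}(F^TG'F)\ge\kappa^3/2-12\eta$, and then that $\lambda_{\min}(F^TG^0F)\ge\kappa^3/2-16\eta$. Since $G^0\preceq AA^T$, the lemma follows. ∎

From now on $F$ is fixed. It is independent of the clean documents in the second half. By Lemma 4 we can choose constants such that
$$c_*h(S)\le|\beta_S|\le Ch(S),\qquad|\beta_S|\le C_*,\qquad n^{-1}\sum_it_it_i^T\succeq cI .$$
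Also $|t_i|\le 1$. With probability $0.99$, $|\bar t-F^TA\bar w|\le2\varepsilon+C/\sqrt n$. Since $\langle u_k,F^TA\bar w\rangle=\bar w(k)$, this gives $\kappa/4\le\langle u_k,\bar t\rangle\le2$.

**Lemma 5 (Vertices).** *Suppose that, for a sufficiently small $r$:*

*(a) $\sum_j|\hat B_j-B_j|\le r$;*

*(b) $|\hat\beta_S-\beta_S|\le r(\theta+h(S))$ for all $S\in\mathcal S$;*

*(c) for each $k$, some $S\in\mathcal S$ has $h(S)\ge\theta/2$ and has $\hat\beta_S$ within angle $r$ of $u_k$.*

*Then $\mathcal L(\hat A,A)\le Cr$.*

*Proof.* By (b), the sets in (c) are kept in Step 3. Every kept set has $h(S)\ge c\theta$, so its $\hat\beta_S$ has relative error $O(r)$. By Lemma 1, every kept ratio is within $Cr$ of the simplex. By (c), every vertex has a kept ratio within $Cr$ of it.

Gillis and Vavasis [11] proved the following. If all points are within $\delta$ of the simplex, each vertex has a point within $\delta$, and $\delta$ is small enough, then successive projection returns the vertices with error $O(\delta)$. The constants depend only on $K$ and the extreme singular values of the vertex matrix.

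Hence $\|\hat V-V^*\|\le Cr$ after relabeling. By (a) and Lemma 1, column $k$ of $\hat B\hat V^{-1}$ is within $Cr$ of $\langle u_k,\bar t\rangle A_k$ in $\ell_1$. Truncation and normalization change only the constant. ∎

### 6.4 Proof of Theorem 1(i)

Fix $S$, $b$ and $\lambda$. Put
$$v=1_S-Fb,\qquad \gamma=\beta_S-b,\qquad \mu=\theta+|b|+|\gamma|.$$
Then $|\lambda v(j)|\le\frac12$ for every word $j$, $h(S)\le C\mu$, and $\langle d_i^0,v^2\rangle\le C\mu$.

*Concentration.* Consider the Doob martingale of one coordinate of $n\Psi_S^*$. Reveal one word at a time, and within each document reveal first the words that define $\hat t_i$.

- By (2) and Lemma 2, such a word has increment at most $4\lambda|\gamma|$.
- Since sine is Lipschitz, any other word has increment at most $C\lambda$ and conditional variance at most $C\lambda^2\langle d_i^0,v^2\rangle$.

So all increments are at most $C\lambda$, and the total conditional variance is at most $CnN\lambda^2\mu$. The martingale Bernstein inequality bounds the deviation by $C\lambda(\sqrt{nN\mu t}+t)$, with failure probability $2e^{-t}$.

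Take $t=C|S|\ell$. By (4), $t\le Cp\ell\mu$. There are at most $p^{m}$ sets of size $m$, and at most $e^{C\ell}$ pairs $(b,\lambda)$. Contamination moves $\Psi_S$ by at most $2\varepsilon$. So with probability $0.99$, simultaneously for all $S$, $b$ and $\lambda$,
$$|\Psi_S(b,\lambda)-\mathbb E\Psi_S^*(b,\lambda)|\le2\varepsilon+CN\lambda\sigma\mu .\tag{8}$$
Lemma 2 gives $|\mathbb E\Psi_S^*|\le N\lambda|\gamma|$. Thus, for large $C_1$, the net point nearest to $\beta_S$ satisfies (3).

*Accuracy.* Let $b$ be any point satisfying (3). Take the largest allowed $\lambda$ with $N\lambda|\gamma|\le\frac12$; one exists because $|\gamma|\le2C_*$. Then $N\lambda^2\mu\le C$, and Lemma 2 and (2) give
$$\langle\gamma,\mathbb E\Psi_S^*\rangle\ge cN\lambda\,\frac1n\sum_i\langle t_i,\gamma\rangle^2\ge cN\lambda|\gamma|^2 .$$
Combining this with (3) and (8),
$$N\lambda|\gamma|\le C\varepsilon+CN\lambda\sigma\mu .$$
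If $\lambda<\lambda(b)$, the left side exceeds $\frac14$ and absorbs $C\varepsilon$. If $\lambda=\lambda(b)$, then
$$\frac{\varepsilon}{N\lambda}\le C\Big(\frac\varepsilon N+\varepsilon\sqrt{\frac{\theta+|b|}N}\Big)\le C\rho_0\mu .$$
In both cases $|\gamma|\le C(\sigma+\rho_0)\mu$. Since $\mu\le\theta+Ch(S)+2|\gamma|$, we obtain
$$|\hat\beta_S-\beta_S|\le C(\sigma+\rho_0)(\theta+h(S)).$$

This is condition (b) of Lemma 5. Taking $S$ to be the set of anchor words of a topic gives (c). Condition (a) follows from the definition of $\hat B$ and from
$$\sum_j|\hat B_j-B_j|\le2K\max_S|(\hat B-B)^T1_S|,$$
which is seen by splitting each column by sign. ∎

### 6.5 Proof of Theorem 2

Let $P=I-BF^T$, so that $PA=0$. For $M\in\mathcal M$ and a vector or matrix $E$, write $|E|_M=\mathrm{tr}(E^TME)^{1/2}$. Note that $1_S1_S^T\in\mathcal M$ when $|S|\le s$.

**Inequalities for a single document.** For any document, clean or not, put
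$$y_i=|Pd_i|_M,\qquad q_i=\sum_xd_i(x)|Pe_x|_M^2,\qquad m_i=|PG_iF|_M,$$
$$\tau_i=\langle M,PG_iP^T\rangle=\frac{Ny_i^2-q_i}{N-1}.$$
We have $|BF_x|_M\le C\sum_jh_j\sqrt{M_{jj}}\le C\sqrt{h(M)}$. The formula for $G_i$ gives $m_i\le2y_i+2\sqrt{q_i}/N$. Therefore
$$q_i\le C(d_i(M)+h(M)),\qquad m_i\le2y_i+C/N,\qquad m_i^2\le C(\tau_i^++q_i/N).\tag{9}$$

Now let $M=1_S1_S^T$. Then $d_i(S)=1_S^TPd_i+\beta_S^TF^Td_i$. Substituting the resulting bound on $d_i(S)$ into the bound on $q_i$ gives
$$d_i(S)\le y_i+Ch(S),\qquad y_i^2\le\frac{2(N-1)}N\tau_i+C\Big(\frac{h(S)}N+\frac1{N^2}\Big).\tag{10}$$

**Regularity of the clean documents.** Call $\alpha\in[0,1]^n$ *small* if $\sum_i\alpha_i\le2\varepsilon n$. Let $\bar G^*$ and $\bar d^*$ be the averages of $G_i^*$ and $d_i^*$.

**Lemma 6.** *With probability at least $0.95$, the following hold.*

*(R1) $F^T\bar G^*F\succeq cI$, and $\kappa h_j/4\le\bar d^*(j)\le2h_j$ for all $j$.*

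*(R2) For all $j$, row $j$ of $P\bar G^*F$ has norm at most $C\sqrt{h_j\ell/(nN)}$.*

*(R3) For all $M\in\mathcal M$ and all small $\alpha$,*
$$\Big|\frac1n\sum_i\tau_i^*\Big|+\frac1n\sum_i\alpha_i|\tau_i^*|\le C\Lambda(\theta+h(M)).$$

*Proof.* (R1) follows from the Chebyshev and Chernoff inequalities and (6).

The matrix $H^{-1/2}PH^{1/2}$ has bounded norm, because $H^{-1/2}B$ and $H^{1/2}F$ do. So $\xi_{ia}=H^{-1/2}Pe_{x_{ia}^*}$ satisfies the hypotheses of Lemma 3.

For (R2), each entry in row $j$ of $H^{-1/2}PG_i^*F$ is centered. Its absolute value is at most
$$2|\bar\xi_i(j)|+\frac2N\Big(\frac1N\sum_a\xi_{ia}(j)^2\Big)^{1/2}.$$
Its variance is thus at most $C/N$. By (7), the maximum of these entries over all indices has root mean square at most $C(\sqrt{\ell/N}+\sqrt p\,\ell/N)$. Now (T), (6) and Markov's inequality give (R2).

For (R3), the left side is homogeneous in $M$, and $\mathcal M$ is closed under scaling down. So it suffices to prove the bound $C\Lambda\theta$ on $\mathcal M_\theta=\{M\in\mathcal M:h(M)\le\theta\}$. On this set, using $2\sqrt{h_jh_l}\le h_j+h_l$,
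$$|\langle M,H^{1/2}\bar YH^{1/2}\rangle|\le\theta\min\big\{\|\bar Y\|,\ s\max_{j,l}|\bar Y_{jl}|\big\}.$$
Lemma 3 then gives, for any fixed signs,
$$\mathbb E\sup_{\mathcal M_\theta}\Big|\frac1n\sum_i\pm\tau_i^*\Big|\le C\theta\zeta/N .\tag{11}$$
This handles the first term of (R3).

For the second term, fix $M\in\mathcal M_\theta$ and put $a=\theta/N+N^{-2}$. The vectors $M^{1/2}Pe_x$ are centered and bounded, with second moment at most $C\theta$. Applying (B) to $y_i^*$ and $q_i^*$ gives $\mathbb P(|\tau_i^*|>Ct^2a)\le4e^{-t}$ for $t\ge1$.

Let $\varphi(x)=(|x|-C'L^2a)^+$. For large $C'$, this tail bound gives $\mathbb E\varphi(\tau_i^*)\le C\varepsilon a$. The function $\varphi$ is $1$-Lipschitz and vanishes at $0$. Symmetrization, the contraction principle [18] and (11) therefore give
$$\mathbb E\sup_{\mathcal M_\theta}\frac1n\sum_i\varphi(\tau_i^*)\le C\varepsilon a+C\theta\zeta/N .$$
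Finally, $n^{-1}\sum_i\alpha_i|\tau_i^*|\le2C'\varepsilon L^2a+n^{-1}\sum_i\varphi(\tau_i^*)$. Markov's inequality completes the proof. ∎

The rest of the argument is deterministic.

**The invariant.** We show that the filter preserves
$$\sum_{i\notin\mathcal O}(1-\omega_i)\le\sum_{i\in\mathcal O}(1-\omega_i).\tag{12}$$
Assume (12). Then the vector $\alpha_i=1-\omega_i1\{i\notin\mathcal O\}$ is small, and
$$G=G^\circ+\frac1n\sum_{\mathcal O}\omega_iG_i,\qquad G^\circ=\bar G^*-\frac1n\sum_i\alpha_iG_i^*.$$
Since $\|F^TG_iF\|\le1$ for every document, (R1) shows that $\Gamma=F^TGF$ satisfies $cI\preceq\Gamma\preceq I$.

Let $\Delta=\hat B-B$. From $\hat P=P-\Delta F^T$ and $\hat PGF=0$ we get
$$\Delta=PGF\,\Gamma^{-1},\qquad PGP^T=\hat PG\hat P^T+\Delta\Gamma\Delta^T,\qquad|\hat\tau_i-\tau_i|\le2m_i|\Delta|_M+|\Delta|_M^2 .\tag{13}$$

Take $M=1_S1_S^T$ with $|S|\le s$. The Cauchy–Schwarz inequality, (10) and (R3) give
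$$\frac1n\sum_i\alpha_iy_i^*\le C\sqrt{\varepsilon\Lambda(\theta+h(S))}\le C\rho(\theta+h(S)).\tag{14}$$
By (10) and (R1), it follows that
$$g(S)\ge\kappa h(S)/4-C(\rho+\varepsilon)(\theta+h(S)).$$

We claim that the words with $g(j)<\kappa h_j/8$ have $h$-mass at most $\theta$. Otherwise, a minimal subset of them with mass above $\theta$ has at most $s$ elements by (4), and it violates the last display. Hence
$$h(M)\le\theta+(8/\kappa)\,g(M)\qquad\text{for all }M\in\mathcal M.\tag{15}$$

**One round of the filter.** Suppose part (b) finds a matrix $M$. Put
$$\Theta=\Lambda(\theta+g(M)),\qquad Q=\frac1n\sum_i\nu_i\hat\tau_i^+ .$$
The greedy choice of $\nu$ gives $Q\ge n^{-1}\sum_{\mathcal O}\omega_i\hat\tau_i^+$. In this part, the constants $C$ do not depend on $C_1$.

We bound the three parts of $PGF$.

1. By (R2) and the row constraint in $\mathcal M$, $|P\bar G^*F|_M^2\le Cs\ell\,h(M)/(nN)$. Since $s\ell/n\le\zeta$, (15) shows that this is at most $C\Theta$.

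2. For any small $\alpha$, the Cauchy–Schwarz inequality, (9), (R1), (R3) and $\varepsilon/N\le\Lambda$ give
$$\Big(\frac1n\sum_i\alpha_im_i^*\Big)^2\le C\varepsilon\Big(\Theta+\frac{h(M)}N\Big)\le C\Theta .\tag{16}$$

3. By (9) and (13), $m_i^2\le C(\hat\tau_i^++|\Delta|_M^2+q_i/N)$. Therefore
$$\Big(\frac1n\sum_{\mathcal O}\omega_im_i\Big)^2\le C\varepsilon\Big(Q+\varepsilon|\Delta|_M^2+\frac{g(M)+h(M)}N\Big).$$

Together with (13), these bounds give $|\Delta|_M^2\le C(\Theta+\varepsilon Q)$. Expanding $\hat P=P-\Delta F^T$ and using (R3) and the first two bounds,
$$\langle M,\hat PG^\circ\hat P^T\rangle\le C\Theta+C\sqrt\Theta\,|\Delta|_M+|\Delta|_M^2\le C(\Theta+\varepsilon Q).$$
The inequality in part (b) now yields $C_1\Theta<Q+C(\Theta+\varepsilon Q)$. For large $C_1$ and small $\varepsilon$, this gives $Q\ge C_1\Theta/4$.

The restriction of $\nu$ to $i\notin\mathcal O$ is small. So (13), (R3) and (16) give
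$$\frac1n\sum_{i\notin\mathcal O}\nu_i\hat\tau_i^+\le C(\Theta+\varepsilon Q)\le Q/2 .$$
At least half of the removed weight thus comes from $\mathcal O$, and (12) is preserved.

If $\varepsilon n<1$, then $\mathcal O$ is empty and the last display is impossible, so the filter stops at once. Otherwise each round sets one weight to zero. By (12), there are then at most $2\varepsilon n$ such rounds.

**Accuracy at termination.** Take $M=1_S1_S^T$ with $|S|\le s$. Put
$$\mu=\theta+h(S),\qquad r=\sigma+\rho,\qquad Y=\frac1n\sum_{\mathcal O}\omega_iy_i.$$
By (R2) and (4), $|P\bar G^*F|_M\le C\sigma h(S)$. Using (9), (10), (13), (14) and $\varepsilon/N\le\rho\theta$, we get
$$|\Delta|_M\le C(r\mu+Y),\qquad g(S)\le C\mu+Y.$$
The stopping rule, (13) and (R3) give
$$\frac1n\sum_{\mathcal O}\omega_i\tau_i\le C\Lambda(\mu+Y)+|\Delta|_M^2 .$$
By the Cauchy–Schwarz inequality, (10) and $\varepsilon\Lambda=\rho^2\theta$,
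$$Y^2\le C\rho^2\theta(\mu+Y)+C\varepsilon(r^2\mu^2+Y^2).$$
Hence $Y\le Cr\mu$, and so $|\Delta^T1_S|=|\Delta|_M\le Cr\mu$. Splitting each column by sign gives
$$\sum_{j\in S}|\Delta_j|\le C'r(\theta+h(S))\qquad(|S|\le s).\tag{17}$$

**The conditions of Lemma 5.** Call word $j$ *spoiled* if $|\Delta_j|>3C'rh_j$. The spoiled words have $h$-mass at most $\theta/2$, since otherwise a minimal subset of larger mass would violate (17). In particular, there are at most $s$ of them.

Treating spoiled and unspoiled words separately extends (17) to all sets $S$, with a larger constant. This gives conditions (a) and (b).

For (c), the unspoiled anchor words of topic $k$ have mass at least $\theta/2$, and their rows of $\hat B$ are within angle $Cr$ of $u_k$. Let $j$ be one of them. For large $C_2$, the set $S_j$ contains them all. The vector $\hat\beta_{S_j}$ is a sum of vectors within angle $C_2r$ of $\hat B_j$, so it is within angle $Cr$ of $u_k$.

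Lemma 5 now gives $\mathcal L(\hat A,A)\le C(\sigma+\rho)$. Finally, $\rho\le L\rho_0+\sqrt{\varepsilon\zeta/(N\theta)}$. ∎

### 6.6 Proofs of Theorem 1(ii) and Theorem 3

Here $n$ and $\varepsilon$ have their original meanings.

**The construction.** Let $m=\lfloor p/(K+1)\rfloor$. Form $K$ blocks of $m$ words, two of which are called $J$ and $U$. Let $\pi$ be the uniform distribution on the remaining words. Put $s'=\lceil8m\theta\rceil$, so that $s'\le m/2$ and $s'\asymp p\theta$. For $S\subset J$ with $|S|=s'$, define
$$f_S=1_S-\frac{s'}m1_J,\qquad d(t,a)=\frac{t1_J-af_S+(1-t)1_U}{4m}+\frac34\pi .$$
For $0\le\delta\le\frac14$, let $t_0=\delta(1-s'/m)$ and
$$A_1=d(t_0,\delta),\qquad A_2=d(1,\delta).$$
Let $A_3,\dots,A_K$ be uniform on the other blocks. Divide the documents as evenly as possible among the word distributions $d(\frac12,\delta),\,d(1,\delta),\,A_3,\dots,A_K$.

We check (4) and (5).

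- The words of $U$ are anchors of topic 1, with mass at least $3/16$.
- The words of $S$ are anchors of topic 2, with mass $s'(1-t_0)/(4m)\ge\theta$.
- All $h_j$ are of order $1/p$.
- The first $2\times2$ block of $A^TH^{-1}A$ has eigenvalues $1$ and $\frac12\sum_j(A_1(j)-A_2(j))^2/h_j\ge3/32$. The remaining block is the identity.
- The first type of document puts weight in $[\frac12,\frac23]$ on topic 1, and the other types are pure.

So (4) and (5) hold for small $\kappa$. Comparing the masses on $U$ shows that this topic matrix is at $\mathcal L$-distance at least $t_0/4\ge\delta/8$ from the one with $\delta=0$.

**Proof of Theorem 1(ii).** For $t\in\{\frac12,1\}$, the distributions $d(t,\delta)$ and $d(t,0)$ have total variation distance at most $C\delta\theta$ and $\chi^2$-divergence at most $C\delta^2\theta$. Their $N$-fold products therefore have total variation distance at most
$$C\delta\min\{N\theta,\sqrt{N\theta}\}.$$
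For $\delta=c\min\{1,\rho_0\}$, this is at most $\varepsilon$.

Two laws at distance at most $\varepsilon/(1-\varepsilon)$ have a common Huber contamination of level $\varepsilon$ [6]. Applying this to each document makes the two corpora identically distributed. Under one of the two models, any estimator then has loss at least $\delta/16$ with probability at least $\frac12$.

For the sampling term, take $\delta=0$ and no contamination. Pair the words in the support of $\pi$, and multiply their probabilities by $1\pm\eta$, with opposite signs in each pair. The Varshamov–Gilbert bound gives $e^{cp}$ such models. Their pairwise losses are at least $c\eta$, and their pairwise Kullback–Leibler divergences are at most $CnN\eta^2$. Fano's inequality with $\eta=c\sqrt{p/(nN)}$ gives the bound $c\sqrt{p/(nN)}$. The larger of the two bounds proves the claim. ∎

**Proof of Theorem 3.** Let $\mathbb P_0$ be the clean model with $\delta=0$. To define $\mathbb P_1$, take $\delta=c\rho_c/q$ and draw $S$ uniformly. Generate each document of type $t\in\{\frac12,1\}$ from $d(t,a_i)$, where independently
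$$a_i=\begin{cases}\delta&\text{with probability }1-\varepsilon,\\-\delta(1-\varepsilon)/\varepsilon&\text{with probability }\varepsilon .\end{cases}$$

We first check that these are probability vectors. Put $b=\min\{p\theta,\sqrt p\}$. The assumption $\rho_c^2\ge p/(nN)$ says that $\varepsilon\sqrt n\ge p\theta/b\ge1$. Consequently
$$\Big(\frac{\rho_c\theta}\varepsilon\Big)^2=\frac{\theta b}{N\varepsilon\sqrt n}\le\frac{b^2}{Np}\le1 .$$
For small $c$ we thus have $|a_i|s'/m\le\frac12$, and $d(t,a_i)$ is nonnegative. This proves (i).

For (ii), all words are independent under $\mathbb P_0$. Given $S$ and $a_i$, a word $x$ has likelihood ratio $1-a_if_S(x)/t$. The function $f_S/t$ is centered under $d(t,0)$. For two sets $S$ and $S'$, the inner product of these functions has absolute value at most $R/(2m)$, where
$$R=\big||S\cap S'|-s'^2/m\big|.$$
Also $\mathbb Ea_i=0$, and $|\mathbb Ea_i^l|\le2\varepsilon(\delta/\varepsilon)^l$ for $l\ge2$.

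Expand $d\mathbb P_1/d\mathbb P_0$ over sets of word positions. Terms belonging to different sets are orthogonal. Let $\chi_l$ be the total squared norm of the terms with $l$ positions. With $S$ and $S'$ independent and uniform, the bounds above and $\binom Nj\le N^j/j!$ give
$$\chi_l\le c_l\,\mathbb E\Big(\frac{N\delta^2R}{2m\varepsilon^2}\Big)^l,$$
where $c_l$ is the coefficient of $z^l$ in $[1+4\varepsilon^2(e^z-1-z)]^n$. Evaluating this series at $z=1/(\varepsilon\sqrt n)\le1$ gives $c_l\le e^4(\varepsilon\sqrt n)^l$.

Bernstein's inequality for the hypergeometric law gives $(\mathbb ER^l)^{1/l}\le Cl(1+s'/\sqrt m)$. Moreover, $(1+s'/\sqrt m)/m\le C\theta/b$. So for $l\le q$,
$$\chi_l\le e^4\Big(\frac{Cq\,\delta^2N\theta\sqrt n}{\varepsilon b}\Big)^l=e^4\Big(\frac{Cc^2}{q}\Big)^l .$$
Since $\chi_1=0$, for small $c$ we have $\sum_{l=1}^q\chi_l\le(10q)^{-2}$.

A polynomial of degree at most $q$ in $D$ is a sum of functions of at most $q$ words each. It is therefore orthogonal to every term with more than $q$ positions. The Cauchy–Schwarz inequality gives (ii). ∎
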